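\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\SF}{\mathrm{SF}}
\newcommand{\clip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Trichotomy for Network Flow Stability\\ with Piecewise Linear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Nguyen showed that stable flows can be found in polynomial time when Kirchhoff's law is replaced by piecewise linear laws. We determine which further agents can be added to their networks, taking the laws to be continuous and strictly increasing. For every fixed finite set of continuous, consistent, piecewise linear choice functions, finding a stable flow is polynomial time solvable, or PPAD-complete, or equivalent to solving a system of monotone min, max and affine equations. A local criterion on the choice functions tells which case holds. The last case is solvable in quasi-polynomial time. It is not solvable in polynomial time unless \textsc{Sink-of-Verifiable-Line} instances of size $\sigma$ and length $T$ can be solved in time $\mathrm{poly}(\sigma)\,2^{O(\sqrt{\log T})}$. This case already arises from linear gains and one substitutable type of seller with four contracts, two quotas and a tie.
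\end{abstract}

\section{Introduction}

The deferred acceptance algorithm of Gale and Shapley \cite{GS} proves that a stable matching exists and finds one quickly. Ostrovsky \cite{Ost} extended both conclusions to supply chains with finitely many contracts, under a condition now called full substitutability. When goods are divisible, the existence proof survives but the running time bound does not, because deferred acceptance may never terminate.

Efficient algorithms for divisible goods therefore need more structure. In the stable flow model of Fleiner \cite{Fl14}, each agent strictly ranks its suppliers and its customers, and sells exactly as much as it buys. Lin and Nguyen \cite{LN} observed that this conservation law excludes both manufacturing and losses in transport. They let the outflow be a monotone piecewise linear function of the inflow, and still obtained a polynomial time algorithm. They also pointed out that no such algorithm was known for more general continuous markets.

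Their agents are still simple. They cannot be indifferent between two customers, and they cannot face two constraints at once. We ask which agents can be added to these networks without losing tractability, and we answer the question for all continuous, consistent, piecewise linear choice functions.

Fix a finite set $\Gamma$ of such choice functions. Consider networks built from agents of these types and from the vertices of \cite{LN} with continuous, strictly increasing laws. Theorem~\ref{thm:main} shows that the complexity of finding a stable flow is determined by substitutability and by four local patterns in an agent's reaction to its offers:
\begin{itemize}
\item a \emph{fork}, where one offer moves two responses at once;
\item a \emph{convex crease} or a \emph{concave crease}, where a response bends as one offer overtakes another;
\item a \emph{comparator}, where two responses follow the smaller and the larger of two offers.
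\end{itemize}
If some type is not fully substitutable, the problem is PPAD-complete. If all types are fully substitutable, it is polynomial time solvable, except when $\Gamma$ has both kinds of crease and also a fork or a comparator. All of these exceptional problems are equivalent to one another, and to solving monotone systems of min, max and affine equations.

The exceptional problems appear to have intermediate complexity. They can be solved in quasi-polynomial time, so they are not PPAD-hard unless all of PPAD can be solved in quasi-polynomial time. On the other hand, we prove that a polynomial time algorithm would shorten every uniquely verifiable sequential computation from $T$ steps to $2^{O(\sqrt{\log T})}$, up to a polynomial factor (Theorem~\ref{thm:svl}). Unless this is possible, full substitutability does not make stable flows efficiently computable, even for explicitly given agents of constant size.

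The boundary runs through familiar agents. Take a seller with four contracts, a total quota, a second quota on two of the contracts, and a tie between its two worst contracts. Together with linear gains, this one type gives the exceptional case. Removing the tie or the second quota makes the problem polynomial (Example~\ref{ex:tie}).

The most delicate question is whether a network can copy a quantity. A fork copies it directly. A comparator moves only one response at a time, but $r$ comparators and gains give a copy with error $2^{-r}$. In the absence of both patterns, we show that an accelerated form of deferred acceptance stops after polynomially many rounds. The proof counts, on every time scale, the offers that move and the responses that move.

Section~\ref{sec:prelim} gives the model and states the classification. Section~\ref{sec:fix} proves existence and the general upper bounds. Section~\ref{sec:alg} presents the polynomial time algorithms, and Section~\ref{sec:red} presents the hardness results. Two proofs and the examples are in the appendix.

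\subsubsection*{Related Work}

Polynomial time algorithms are known for stable allocations \cite{BB}, stable flows \cite{Fl14,CM}, allocations with multipliers \cite{DS}, and polymatroid constraints \cite{IY}. Alkan and Gale \cite{AG} introduced general choice functions on divisible contracts. For the integer, size monotone version of their model, Karzanov gives weakly polynomial algorithms under an additional ``gapless'' condition; see \cite{Kar}. Several problems with complementarities are PPAD-hard \cite{KPRST,KP}.

The closest earlier classification is that of Mayr and Subramanian \cite{MS}. They view stable matching as a network of Boolean comparators without fan-out, and study how the choice of gates affects complexity. We borrow this viewpoint. For Boolean gates, however, every monotone network is easy. The division within the monotone case, which is our main subject, needs quantities with many possible values.

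The description of stable outcomes as fixed points follows Fleiner \cite{Fl03}. For substitutable agents that obey the laws of aggregate supply and demand, the resulting map is nonexpansive in $\ell_1$, and approximate fixed points of such maps can now be found in polynomial time \cite{CD,Lp}. Gains destroy this property. For general monotone maps on a grid, recent work gives a superpolynomial query lower bound \cite{CGLRY}, cryptographic hardness \cite{BFHS}, and a quasi-polynomial time algorithm \cite{QP}. We use the last result for our upper bound. The recursion in Appendix~\ref{app:svl} is modeled on the nested instances and reflected copies used for these lower bounds, but we must carry it out with equations that are monotone by their form. Our first algorithm is close to the linear programming methods of \cite{GaS,BHH}.

\section{Preliminaries}\label{sec:prelim}

Vectors are compared coordinatewise, and $\one_i$ is a unit vector. We write $z^+=\max(z,0)$ and $\clip z=\min(z^+,1)$. A \emph{piecewise linear} map is continuous, and is rational and affine on each cell of a finite rational polyhedral subdivision of its domain.

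\subsection{Stable Flow}

A network is a loopless directed multigraph with positive rational capacities $c(e)$, a source $s$ without incoming edges, and a sink $t$ without outgoing edges. Let $E_v$ be the set of edges at $v$. An \emph{offer} to $v$ is a vector $x\in\prod_{e\in E_v}[0,c(e)]$. Each vertex has a continuous \emph{choice function} $C_v$ with $0\le C_v(x)\le x$. We always assume that it is \emph{consistent}:
\[
C_v(x)\le y\le x\quad\Longrightarrow\quad C_v(y)=C_v(x).
\]
The terminals take whatever is offered, so $C_s$ and $C_t$ are identity maps.

Let $0\le f\le c$, and let $f_v$ be the restriction of $f$ to $E_v$. An edge is \emph{unsaturated} if $f(e)<c(e)$. For a set $U\subseteq E_v$ of unsaturated edges, let $f_v^U$ be the offer that equals $c$ on $U$ and $f$ elsewhere. We say that $v$ \emph{wants} $U$ if $C_v(f_v^U)\ne f_v$. By consistency, a vertex that does not want $U$ wants no subset of $U$, and in particular satisfies $C_v(f_v)=f_v$.

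\begin{definition}\label{def:stable}
The vector $f$ is a \textbf{stable flow} if every unsaturated edge can be assigned to one of its two ends so that no vertex wants the set of edges assigned to it.
\end{definition}

In such an assignment, no edge goes to a terminal. For the fully substitutable agents defined below, stability is equivalent to the usual requirements of individual rationality and absence of blocking walks. Appendix~\ref{app:walk} gives the proof.

\subsection{Piecewise Linear Agents}

\begin{definition}
An \textbf{ordinary vertex} has at least one incoming and one outgoing edge, a strict ranking of each of these two sides, and a \textbf{law} $g$, which is an increasing piecewise linear bijection of $\mathbb R_{\ge0}$. If it is offered $X_{\rm in}$ in total on incoming edges and $X_{\rm out}$ on outgoing edges, it sells $q=\min(X_{\rm out},g(X_{\rm in}))$ and buys $g^{-1}(q)$. On each side it uses the offers in order of preference. It is a \textbf{Kirchhoff vertex} if $g$ is the identity.
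\end{definition}

These are the vertices of \cite{LN}, except that we exclude horizontal and vertical pieces of the law. Suppose that $f$ satisfies the law at an ordinary vertex. Then that vertex wants $U$ exactly when
\begin{equation}\label{eq:wants}
\parbox{0.82\textwidth}{$U$ contains both an incoming and an outgoing edge, or $U$ contains an edge that is preferred to some edge with positive flow on the same side.}
\end{equation}

\begin{definition}
A \textbf{type} is a piecewise linear choice function on a cube $[0,1]^d$, with each coordinate marked as incoming or outgoing. For a finite set $\Gamma$ of types, $\SF(\Gamma)$ is the problem of finding a rational stable flow in a network whose nonterminal vertices are ordinary or have a type in $\Gamma$.
\end{definition}

The set $\Gamma$ is fixed. The graph, capacities, rankings and laws form the input. Edges at a vertex with a type have capacity one.

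It is convenient to measure all offers in the same direction. Given an offer $x$ to $v$, put $p_e=x_e$ on incoming edges and $p_e=c(e)-x_e$ on outgoing edges. The \emph{response map} of $v$ is
\[
R_e(p)=\begin{cases}p_e-C_v(x)_e&\text{if $e$ enters $v$},\\ p_e+C_v(x)_e&\text{if $e$ leaves $v$}.\end{cases}
\]
It maps $\prod_{e\in E_v}[0,c(e)]$ to itself. We call the $p_e$ its \emph{inputs} and the $R_e$ its \emph{outputs}. The vertex is \emph{fully substitutable} if $R$ is nondecreasing. This is the standard condition: the amount rejected on an edge weakly increases with the offers on the same side, and weakly decreases with the offers on the other side. Ordinary vertices are fully substitutable.

\begin{definition}\label{def:patterns}
Let $R$ be a nondecreasing response map. In the following, $p$ is a rational point, $i\ne j$ are inputs, $\alpha,\beta>0$ are rational, and all arguments of $R$ must lie in its domain.
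\begin{enumerate}
\item $R$ has a \textbf{fork} if, for some $p,i,\alpha$, two outputs of
\[
x\mapsto R(p+\alpha x\one_i)-R(p),\qquad x\in[0,1],
\]
are positive multiples of $x$.
\item $R$ has a \textbf{convex crease} if, for some $p,i,j,\alpha,\beta$, an output of
\begin{equation}\label{eq:view}
(x,y)\mapsto R(p+\alpha x\one_i+\beta y\one_j)-R(p),\qquad x,y\in[0,1],
\end{equation}
has the form $ax+by+\lambda|x-y|$ with $\lambda>0$. A \textbf{concave crease} is defined in the same way, with $\lambda<0$.
\item $R$ has a \textbf{comparator} if two outputs of some map \eqref{eq:view} are positive multiples of $\min(x,y)$ and of $\max(x,y)$.
\end{enumerate}
A set $\Gamma$ has one of these patterns if the response map of one of its members has it.
\end{definition}

A bend such as $\min(x+y,1)$ is not a crease in this sense. An increasing trajectory crosses such a bend at most once, whereas it may cross a crease arbitrarily often.

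\subsection{The Classification}

\begin{definition}
The \textbf{monotone fixed point problem} (MFP) asks for a rational solution $z\in[0,1]^n$ of a system with one equation for each $z_i$. Each equation has one of the forms
\[
z_i=\min(z_j,z_k),\qquad z_i=\max(z_j,z_k),\qquad z_i=\clip{az_j+bz_k+\gamma},
\]
where $a,b,\gamma$ are rational and $a,b\ge0$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of types.
\begin{enumerate}
\item If some type is not fully substitutable, then $\SF(\Gamma)$ is PPAD-complete.
\item Suppose that all types are fully substitutable, and that $\Gamma$ has a convex crease, a concave crease, and at least one of a fork and a comparator. Then $\SF(\Gamma)$ and MFP reduce to each other in polynomial time.
\item In all other cases, $\SF(\Gamma)$ is solvable in polynomial time.
\end{enumerate}
The hardness statements hold even if all ordinary vertices have linear laws. The degree of the polynomial in part 3 may depend on $\Gamma$.
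\end{theorem}

The theorem follows from Corollary~\ref{cor:upper} and Theorems~\ref{thm:lp}, \ref{thm:nocopy}, \ref{thm:ppad} and \ref{thm:mfp}.

\section{Flow Stability and Fixed Points}\label{sec:fix}

\subsection{Existence}

Introduce a coordinate $p_{v,e}\in[0,c(e)]$ for every vertex $v$ and every $e\in E_v$. Let $R^v$ be the response map of $v$, and define
\[
F(p)_{v,e}=R^u_e(p_u),\qquad\text{where $u$ is the other end of $e$}.
\]
Each coordinate is thus an input of exactly one vertex and receives an output of exactly one vertex. The outputs of the terminals are constant.

\begin{theorem}\label{thm:exist}
If $F(p)=p$, then setting $f(e)=p_{v,e}-p_{u,e}$ for every edge $e$ from $u$ to $v$ gives a stable flow. In particular, every network has a stable flow.
\end{theorem}

\begin{proof}
The two equations of $e$ say that both $u$ and $v$ choose $f(e)$ on this edge. Their offers $c(e)-p_{u,e}$ and $p_{v,e}$ sum to $c(e)+f(e)$. If $e$ is unsaturated, one of the offers therefore exceeds $f(e)$. Assign $e$ to such an end.

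Let $U$ be the set assigned to a vertex $v$. Let $X$ be the convex set of offers that exceed $f$ on every edge of $U$ and equal $f$ elsewhere, and let $X_0=\{x\in X:C_v(x)=f_v\}$. By consistency $X_0$ is nonempty, and by continuity it is closed in $X$. It is also open in $X$. Indeed, if $x'\in X$ is close to $x\in X_0$, then $C_v(x')\le x$, and consistency gives
\[
C_v(x')=C_v(\min(x,x'))=C_v(x).
\]
Hence $X_0=X$, which contains $f_v^U$. Finally, $F$ has a fixed point by Brouwer's theorem.
\end{proof}

\subsection{Reducing the Degrees}

Replace each ordinary vertex, with incoming edges $e_1\succ\dots\succ e_k$ and outgoing edges $e'_1\succ\dots\succ e'_l$, by a directed path $a_1,\dots,a_k,v',b_1,\dots,b_l$ as follows.
\begin{enumerate}
\item The vertex $v'$ has the original law. The others are Kirchhoff vertices.
\item Edge $e_i$ enters $a_i$ and is ranked below the entering path edge, if there is one.
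\item Edge $e'_i$ leaves $b_i$ and is ranked above the leaving path edge, if there is one.
\item The path edges have capacities too large to be saturated.
\end{enumerate}

A stable flow of the new network restricts to a stable flow of the old one. To see this, use \eqref{eq:wants}. If $e_i$ is assigned to $a_i$, then by induction all later path edges are assigned to their heads. Hence $f(e_j)=0$ for $j>i$, and no $e'_j$ is assigned to $b_j$. If $e'_i$ is assigned to $b_i$, the next path edge is empty, so $f(e'_j)=0$ for $j>i$. The original vertex therefore does not want the set of original edges assigned to the path.

For the upper bounds we work with the new network. We also split each terminal into one vertex per edge, so all degrees are bounded by a constant $d$ depending on $\Gamma$. Three kinds of ordinary vertex remain. With one incoming edge $i$ and one outgoing edge $o$,
\[
R_o=\min\big(c(o),p_o+g(p_i)\big),\qquad R_i=\big(p_i-g^{-1}(c(o)-p_o)\big)^+ .
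\]
With incoming edges $1\succ2$, outgoing edge $o$, and $z=p_2+\min(p_1+p_o,c(o))$,
\[
R_1=(p_1+p_o-c(o))^+,\qquad R_2=(z-c(o))^+,\qquad R_o=\min(c(o),z).
\]
With incoming edge $i$, outgoing edges $1\succ2$, and $z=p_2+(p_i+p_1-c(1))^+$,
\[
R_1=\min(c(1),p_i+p_1),\qquad R_2=\min(c(2),z),\qquad R_i=(z-c(2))^+ .
\]
On each linear piece of these maps, every input affects only one output. All bends lie on hyperplanes with nonnegative normals. These vertices thus have none of the four patterns.

\subsection{General Upper Bounds}

A \emph{linear circuit} is an acyclic circuit built from rational constants, $\min$, $\max$, addition, and multiplication by rational scalars. It is \emph{monotone} if all these scalars are nonnegative. Etessami and Yannakakis \cite{EY} proved that finding a fixed point of a self-map of a box given by a linear circuit is in PPAD. We also use their rounding argument.

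\begin{lemma}\label{lem:round}
Let a self-map $H$ of a rational box be given by a linear circuit. One can compute $\varepsilon>0$, of polynomial bit length, such that every rational $z$ in the box with $\|H(z)-z\|_\infty\le\varepsilon$ yields an exact fixed point in polynomial time.
\end{lemma}

\begin{proof}
The choices made by the $\min$ and $\max$ gates at $z$ define a polytope containing $z$ on which $H$ is affine. Minimizing $\|H(y)-y\|_\infty$ over this polytope is a linear program whose size has a polynomial bound independent of $z$. Its value is either zero or larger than a suitable $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:upper}
$\SF(\Gamma)$ is in PPAD. If all types are fully substitutable, it reduces to MFP. The problem MFP is solvable in quasi-polynomial time.
\end{corollary}

\begin{proof}
A piecewise linear function on a full-dimensional convex polytope is a maximum of minima of its affine pieces \cite{Ov}. If the function is nondecreasing, these pieces have nonnegative gradients. A nondecreasing piecewise linear function of one variable is a constant plus a sum of truncated nondecreasing affine functions, one for each piece. So $F$ has a linear circuit of polynomial size, which is monotone under full substitutability. Theorem~\ref{thm:exist} now gives membership in PPAD.

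A monotone circuit becomes an MFP instance when we introduce a variable for each gate and rescale a common range of all gate values to $[0,1]$.

Finally, a fixed point of a monotone map on $\{0,\dots,N\}^n$ can be found in time quasi-polynomial in $n$ and $\log N$ \cite{QP}. Apply this to the right-hand sides of an MFP instance, rounded down to a fine grid, and use Lemma~\ref{lem:round}.
\end{proof}

\section{Polynomial Time Algorithms}\label{sec:alg}

In this section all types are fully substitutable, so $F$ is nondecreasing.

\subsection{Creases of One Kind}

\begin{theorem}\label{thm:lp}
If the fully substitutable set $\Gamma$ has no convex crease, or has no concave crease, then $\SF(\Gamma)$ is solvable in polynomial time.
\end{theorem}

\begin{proof}
Reflecting all coordinates of $F$ exchanges the two cases, so assume that there is no convex crease. For each vertex, list the hyperplanes that contain a facet of a cell of its response map and have a nonnegative normal. They cut the domain of this map into closed full-dimensional \emph{chambers}. The total number of listed hyperplanes is polynomial.

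Every output is concave on every chamber. Indeed, a facet that meets the interior of a chamber has a normal $\nu$ with $\nu_i>0>\nu_j$ for some $i,j$. Near a generic rational point $p^\circ$ of the facet, the output is an affine function plus $\lambda|\nu\cdot(p-p^\circ)|$. If $\lambda>0$, then small $\alpha,\beta$ with $\alpha\nu_i+\beta\nu_j=0$ give a convex crease. So $\lambda\le0$ at all such facets. This gives concavity on generic segments, and then on all segments by continuity. On the chamber, the output is therefore the minimum of the affine pieces that meet the chamber's interior.

Start at $p=0$ and repeat the following steps, which preserve $p\le F(p)$.
\begin{enumerate}
\item Choose a product $P$ of chambers, one for each vertex, that contains $p$.
\item By linear programming, maximize the sum of the coordinates of $y$ subject to $y\in P$ and $p\le y\le F(y)$.
\item If $F(y)=y$, stop. Otherwise set $p=F(y)$.
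\end{enumerate}
If $F(y)\ne y$, then $F(y)$ has a larger sum than $y$ and satisfies $F(y)\le F(F(y))$. So $F(y)\notin P$. Since $F(y)\ge y$, the new point lies strictly above a listed hyperplane that $P$ lies weakly below. The points increase, so this happens at most once for each hyperplane.

Once $P$ is chosen, the linear program depends on $p$ only through its right-hand side. If we take basic solutions, each iteration multiplies the common denominator by an integer of polynomial length. All numbers therefore have polynomial length.
\end{proof}

\subsection{No Forks and No Comparators}

\begin{theorem}\label{thm:nocopy}
If the fully substitutable set $\Gamma$ has no fork and no comparator, then $\SF(\Gamma)$ is solvable in polynomial time.
\end{theorem}

Scale all quantities by a common factor so that the capacities are integers and Lemma~\ref{lem:round} applies to $F$ with $\varepsilon=1$. It suffices to find a fixed point of $G=\lfloor F\rfloor$ among the integer points. Let $n$ be the number of coordinates.

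We maintain an integer point $p\le G(p)$, starting from $0$. Coordinate $w$ is \emph{slack} if $p_w<G_w(p)$. To \emph{update} $w$ means to set $p_w=G_w(p)$. While some coordinate is slack, perform the following \emph{round}.
\begin{enumerate}
\item Set $p=G(p)$. If no coordinate is now slack, end the round.
\item Update a slack coordinate $w_1$. If this raises a coordinate of $G(p)$, choose one such coordinate $w_2$, update it, and continue in the same way. If an update raises nothing, end the round. If the next chosen coordinate $w_{j+1}$ equals an earlier $w_i$, go to step 3.
\item For an integer $\tau$ between $p_{w_i}$ and its upper bound, obtain $p(\tau)$ from $p$ by setting coordinate $w_i$ to $\tau$ and then updating $w_{i+1},\dots,w_j$ in order. Find $\tau$ with $G_{w_i}(p(\tau))=\tau$, and set $p=p(\tau)$.
\end{enumerate}

The map $\tau\mapsto G_{w_i}(p(\tau))$ is nondecreasing and sends the integer interval in step 3 to itself. Bisection therefore finds a fixed point of it. While $p(\tau)$ is computed, coordinates only increase, and the inequality $p_w\le G_w(p)$ is preserved for all $w\ne w_i$. The choice of $\tau$ gives it for $w_i$ as well. Each round takes polynomial time, so it remains to bound the number of rounds.

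\subsection{Analysis}

A response map is \emph{plain} on a box if each nonconstant output depends on a single input there, and different nonconstant outputs depend on different inputs. This property passes to smaller boxes.

Suppose that all inputs outside a nonempty set $S$ are fixed. A \emph{plateau value} of an output is a value that it takes throughout some nonempty open subset of $\mathbb R^S$. Each output has at most $m$ plateau values, for a constant $m\ge1$ depending only on $\Gamma$. For a map with a bounded number of cells this holds because each cell contributes at most one value. For an ordinary vertex with two edges, the only possible plateau values are $c(o)$ for $R_o$ and $0$ for $R_i$.

\begin{lemma}\label{lem:count}
Let $R$ be a nondecreasing piecewise linear response map with no fork and no comparator. Fix the inputs outside $S$ at rational values, and let $B$ be a box with nonempty interior in the remaining inputs. Suppose that each output is constant on $B$ or takes none of its plateau values on $B$. If $R$ is not plain on $B$, then fewer than $|S|$ outputs are nonconstant on $B$.
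\end{lemma}

\begin{proof}
Consider the linear pieces of the restricted map that are full-dimensional in $\mathbb R^S$ and meet the interior of $B$. On each of them, every output that is nonconstant on $B$ has a nonzero gradient. Since there is no fork, these gradients have disjoint supports. So there are at most $|S|$ such outputs. Suppose there are exactly $|S|$. Then each piece determines a bijection $\pi$ from $S$ to these outputs, where output $\pi(i)$ depends only on input $i$.

Suppose that two pieces share a facet in the interior of $B$ and have different bijections $\pi,\pi'$. By continuity, the difference of their Jacobians has the form $u\nu^{\mathsf T}$, where $\nu$ is normal to the facet. Choose $i$ with $k=\pi(i)\ne l=\pi'(i)$. Column $i$ of the difference is nonzero exactly in rows $k$ and $l$. Hence $u$ is supported on $\{k,l\}$, and the Jacobians agree in all other rows. It follows that some input $j$ has $\pi(j)=l$ and $\pi'(j)=k$. Row $k$ then shows that $\nu$ is supported on $\{i,j\}$, with opposite signs.

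Take the map \eqref{eq:view} at a generic rational point of the facet, with small $\alpha,\beta$ satisfying $\alpha\nu_i+\beta\nu_j=0$. Output $k$ is a positive multiple of $x$ on one side of the diagonal and, by continuity, the same multiple of $y$ on the other. For output $l$ the sides are exchanged. This is a comparator, a contradiction.

Any two pieces are connected through such facets, so all have the same bijection. Thus $R$ is plain on $B$.
\end{proof}

Let $p^k$ be the point after $k$ rounds. Then
\begin{equation}\label{eq:sandwich}
p^k\le G(p^k)\le p^{k+1}\le G(p^{k+1}).
\end{equation}
A \emph{window} $[a,b]$ consists of the $b-a$ rounds leading from $p^a$ to $p^b$. In this window, coordinate $w$ \emph{moves} if $p^a_w<p^b_w$, and it is \emph{driven} if $F_w(p^a)<F_w(p^b)$. A vertex is plain on the window if its response map is plain on the corresponding part of the box $[p^a,p^b]$. The \emph{weight} of a window is the total number of moving inputs at vertices that are not plain. It is at most $n$. A window is \emph{closed} if every moving coordinate is driven.

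\begin{lemma}\label{lem:windows}
A window with more than $n$ rounds becomes closed after at most $n$ of its first rounds are removed. A window of weight zero has at most $n$ rounds.
\end{lemma}

\begin{proof}
The set of coordinates moving in $[k,b]$ shrinks as $k$ grows. So for some $k$ with $a\le k\le a+n$, it is the same for $[k,b]$ and $[k+1,b]$. For each coordinate $w$ in this set, \eqref{eq:sandwich} gives
\[
G_w(p^k)\le p_w^{k+1}<p_w^b\le G_w(p^b).
\]
Hence $[k,b]$ is closed.

If the weight is zero, all vertices are plain, because a vertex without moving inputs is plain. Within the box of the window, each coordinate then affects at most one coordinate of $G$. After step 1, a coordinate can be slack only if it is affected by a previously slack coordinate. So step 1 does not increase the number of slack coordinates.

In steps 2 and 3, each $w_r$ that has a successor affects only $w_{r+1}$, and a final update without a successor affects nothing. At the end of the round none of the $w_r$ is slack, and the status of every other coordinate is as it was after step 1. Every round of the window therefore lowers the number of slack coordinates.
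\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nocopy}]
Consider a window $I$ of weight $W>0$, and let $h$ vertices fail to be plain on it. Then $W\le dh$. For each of these $h$ vertices, fix the inputs that do not move in $I$, and take the plateau values of the resulting map. Call a round of $I$ \emph{critical} for the vertex if it changes the relation ($<$, $=$ or $>$) between an output and one of that output's plateau values. Outputs never decrease, so each vertex has at most $2md$ critical rounds.

Put $K=4md(d+1)$. Scan $I$ and count pairs consisting of a vertex and a round critical for it. Whenever the count would exceed $h/(2(d+1))$, delete the current round and restart the count. Fewer than $K$ rounds are deleted. This leaves at most $K$ windows, each containing critical rounds for at most $h/(2(d+1))$ vertices. Trim each one that has more than $n$ rounds to a closed window, using Lemma~\ref{lem:windows}.

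Let $J$ be one of these closed windows. Among the $h$ vertices, let $D$ be the number that are plain on $J$ or have fewer moving inputs in $J$ than in $I$. Let $Z$ be the number of others that have a critical round in $J$.

Lemma~\ref{lem:count} applies to each of the remaining $h-D-Z$ vertices. Its moving inputs are the same as in $I$, and each output stays at a plateau value throughout $J$ or avoids all of them. So it has more moving inputs than driven outputs in $J$. A vertex that is plain on $I$ has at least as many moving inputs as driven outputs in $J$. Each of the $D+Z$ other vertices has at most $d$ driven outputs. Since $J$ is closed, there are at least as many driven outputs as moving inputs in the whole network. Therefore
\[
h-D-Z\le d(D+Z).
\]
As $Z\le h/(2(d+1))$, we obtain $D\ge h/(2(d+1))$. No vertex contributes more to the weight of $J$ than to that of $I$, and $D$ vertices contribute strictly less. The weight of $J$ is thus at most $\rho W$, where $\rho=1-1/(2d(d+1))$.

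Let $L(W)$ be the largest number of rounds in a window of weight at most $W$. We have shown that
\[
L(W)\le K\big(L(\rho W)+n+1\big),\qquad\text{and}\qquad L(W)\le n\ \text{ for } W<1.
\]
The recursion has depth $O(d^2\log n)$. The algorithm therefore stops after $n^{O(d^2\log(2md))}$ rounds.
\end{proof}

\section{Reductions to Stable Flow Problems}\label{sec:red}

\subsection{From Equations to Networks}

A \emph{read-once system} has variables in $[0,1]$. Each variable is an output of exactly one gate and is used at most once as an input. Cycles are allowed. The gates are
\begin{enumerate}
\item[(a)] $(x,y)\mapsto\clip{ax+by+\gamma}$ with rational $a,b\ge0$ and rational $\gamma$, where inputs with coefficient zero are omitted;
\item[(b)] $x\mapsto(\clip{2x},\clip{2x-1})$;
\item[(c)] the response maps of the types in $\Gamma$.
\end{enumerate}

\begin{lemma}\label{lem:simulate}
Solving a read-once system reduces to $\SF(\Gamma)$ with linear laws.
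\end{lemma}

\begin{proof}
A \emph{pump} is an ordinary vertex with a linear law whose worst outgoing edge goes to $t$ and is too large to be saturated. In a stable flow this edge is assigned to the pump. The pump then takes everything offered on incoming edges, so none of them is assigned to it. If no outgoing edge of a pump is assigned to its head, the pump is offered full capacity on all of them and fills them in order.

Represent each variable by two consecutive unit edges with a Kirchhoff pump between them. The first edge leaves the gate that writes the variable. The second enters the gate that reads it, or $t$ if there is none. Build the gates as follows.
\begin{enumerate}
\item For (a), pass the inputs through pumps with gains $a$ and $b$, and then along edges of capacities $a$ and $b$ into a Kirchhoff pump. This pump also has an edge from $s$ of capacity $|\gamma|+1$. Its best outgoing edge goes to $t$ and has capacity $|\gamma|+1-\gamma$. Its second best is the output edge.
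\item For (b), use a pump with gain $2$ whose two best outgoing edges are the output edges.
\item For (c), use a vertex $v$ of the required type.
\begin{enumerate}
\item Each incoming edge $e$ of $v$ leaves a Kirchhoff pump. This pump receives the input $p_e$, and ranks $e$ first and the corresponding output edge second.
\item Each outgoing edge $e$ of $v$ enters a Kirchhoff vertex. This vertex also receives the input $p_e$ and prefers it to $e$. Its only outgoing edge is the corresponding output edge.
\end{enumerate}
\end{enumerate}

Fix a stable flow $f$ and an assignment for it. A vertex from 3(b) is offered one unit on its outgoing edge, since that edge enters a pump. It would take a full unit on its preferred incoming edge if offered one, so that edge is not assigned to it. Hence no edge representing a variable is assigned to its head. Both edges of a variable therefore carry the same flow, and gates (a) and (b) are satisfied.

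Now consider (c). Let $x$ be the offer to $v$ that corresponds to the inputs $p$, and let $U$ be the set assigned to $v$. Kirchhoff's law and the capacities give $f(e)\le x_e$ on each edge of $v$. If $e\notin U$, the other end of $e$ is offered a full unit on it. That end then chooses $f(e)=p_e$ in case 3(a), and $f(e)=1-p_e$ in case 3(b). So $f_v\le x\le f_v^U$, and consistency gives $C_v(x)=f_v$. The output edge carries $p_e-f(e)$ in case 3(a) and $p_e+f(e)$ in case 3(b). In both cases this is $R_e(p)$.
\end{proof}

\subsection{Agents That Are Not Fully Substitutable}

In \textsc{Pure-Circuit} one assigns values in $\{0,1,\bot\}$ to the nodes of a circuit with cycles. The values $0$ and $1$ are called pure. A NOT gate must negate a pure input. An OR gate must output $1$ if some input is $1$, and $0$ if both are $0$. A PURIFY gate has two outputs, at least one of which must be pure, and it must copy a pure input to both. The problem is PPAD-complete even when every node is an output of exactly one gate and an input of exactly one gate \cite[Corollary 2.3]{DFHM}.

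\begin{theorem}\label{thm:ppad}
If some type in $\Gamma$ is not fully substitutable, then $\SF(\Gamma)$ is PPAD-hard.
\end{theorem}

\begin{proof}
Some affine piece of the type's response map has a negative coefficient. So there are rational $p$ and $\alpha,\lambda>0$ with $R_k(p+\alpha x\one_i)=R_k(p)-\lambda x$ for $x\in[0,1]$. Together with gates (a), this gives $x\mapsto1-x$. Use it for NOT, use $\clip{x+y}$ for OR, and use gate (b) for PURIFY. Reading values in $(0,1)$ as $\bot$ turns any solution of this read-once system into a solution of \textsc{Pure-Circuit}.
\end{proof}

\subsection{From MFP to Stable Flow}

\begin{theorem}\label{thm:mfp}
If the fully substitutable set $\Gamma$ has a convex crease, a concave crease, and a fork or a comparator, then MFP reduces to $\SF(\Gamma)$.
\end{theorem}

\begin{proof}
\emph{Copying.} A fork and gates (a) give two exact copies of a variable $x$. A comparator and gates (a) give the map $(u,v)\mapsto(\max(u,v),\min(u,v))$, from which we obtain approximate copies. Start with $u=(1+x)/3$, $v=1/3$ and $\Delta=1/3$, and repeat
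\[
(u,v)\leftarrow\Big(\max\big(u-\tfrac\Delta4,\,v+\tfrac\Delta4\big),\ \min\big(u-\tfrac\Delta4,\,v+\tfrac\Delta4\big)\Big),\qquad \Delta\leftarrow\Delta/2 .
\]
This preserves $u+v=(2+x)/3$ and $0\le u-v\le\Delta$, and all values stay in $[0,1]$. After $r$ steps, both $\clip{6u-2}$ and $\clip{6v-2}$ are within $2^{-r}$ of $x$. Every variable is read once.

\emph{Biased averages.} A convex crease gives the function $ax+by+\lambda|x-y|$ up to an additive constant, with $a,b\ge0$ by monotonicity. For a large constant $A$, add $(A-a)x+(A-b)y$ and divide by $2A$. Given two copies each of $x$ and $y$, gates (a) and (c) thus compute
\[
\mu_+(x,y)=\tfrac12(x+y)+\delta|x-y|
\]
for some fixed $0<\delta<1/2$. In the same way, a concave crease gives $\mu_-(x,y)=\frac12(x+y)-\delta'|x-y|$ with $0<\delta'<1/2$.

\emph{Maximum and minimum.} Consider the equations
\[
z_0=x,\qquad z_{2r}=y,\qquad z_i=\mu_+(z_{i-1},z_{i+1})\quad(0<i<2r).
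\]
The differences $d_i=z_i-z_{i-1}$ satisfy $d_i-d_{i+1}=2\delta|d_i+d_{i+1}|$. Since $2\delta<1$, they are all positive, all negative, or all zero. Put $\theta=(1-2\delta)/(1+2\delta)<1$. In the positive case $d_{i+1}=\theta d_i$, and in the negative case $d_i=\theta d_{i+1}$. In every case $|z_r-\max(x,y)|\le\theta^r$. Using $\mu_-$ gives the minimum in the same way.

\emph{The reduction.} Given an MFP system $\Sigma$, replace each maximum and minimum by these equations, and call the result $\Sigma'$. Choose $r$ polynomially large, so that every solution of $\Sigma'$ meets the accuracy required by Lemma~\ref{lem:round} for $\Sigma$.

Next build a read-once system in which every use of a variable of $\Sigma'$ receives its own approximate copy. Errors add along a chain of copies, and the equations of $\Sigma'$ amplify them by factors of polynomial bit length. With copying gadgets of polynomial size, every solution therefore meets the accuracy required by Lemma~\ref{lem:round} for $\Sigma'$. Apply Lemma~\ref{lem:simulate}. From a stable flow, round first to a solution of $\Sigma'$ and then to a solution of $\Sigma$.
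\end{proof}

\subsection{Hardness of MFP}

An instance of \textsc{Sink-of-Verifiable-Line} (SVL) consists of Boolean circuits $S$ and $V$, a string $x_0$, and an integer $T\ge2$ in binary. Put $x_{i+1}=S(x_i)$. The promise is that, for $0\le i\le T$, we have $V(x,i)=1$ exactly when $x=x_i$. The task is to find $x_T$. This is the problem through which Bitansky, Paneth and Rosen \cite{BPR} obtain cryptographic hardness for PPAD.

\begin{theorem}\label{thm:svl}
An SVL instance of size $\sigma$ reduces to MFP in time $\mathrm{poly}(\sigma)\,2^{O(\sqrt{\log T})}$. Hence a polynomial time algorithm for any problem in part 2 of Theorem~\ref{thm:main} would solve SVL within such a time bound.
\end{theorem}

In particular, lines of length $\sigma^{\log \sigma}$ could then be traversed in polynomial time. The proof is in Appendix~\ref{app:svl}. The idea is to let the equations search for a list of $b$ checkpoints on the line. A wrong list can be compared with the right one by recomputing only its first wrong checkpoint. A constant number of copies of a system that advances $\tau$ steps therefore gives a system that advances $b\tau$ steps.

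\section{Conclusion}

We have classified all extensions of networks with increasing piecewise linear laws by finitely many continuous, consistent, piecewise linear types. Without full substitutability the problem is PPAD-complete. With it, the only obstacle to our polynomial time algorithms is the ability to copy a quantity and to approximate both a minimum and a maximum, and every set of types with this ability gives the same computational problem.

The separation of that problem from polynomial time is conditional on the hardness of SVL. We do not know whether it is as hard as finding a Tarski fixed point of an arbitrary monotone map given by a Boolean circuit. The classification also leaves open discontinuous choice functions and families of types with unboundedly many edges.

\appendix
\begin{center}{\bf\huge Appendix}\end{center}

\section{Blocking Walks}\label{app:walk}

A directed walk $e_1,\dots,e_k$ of unsaturated edges \emph{blocks} $f$ if its first vertex wants $\{e_1\}$, the vertex between $e_i$ and $e_{i+1}$ wants $\{e_i,e_{i+1}\}$ for each $i$, and its last vertex wants $\{e_k\}$. For ordinary vertices, \eqref{eq:wants} shows that this is the notion used in \cite{Fl14,LN}. For general agents it is a divisible version of the notion in \cite{FJTT}.

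\begin{lemma}
A stable flow has no blocking walk. Conversely, if all vertices are fully substitutable, $C_v(f_v)=f_v$ for all $v$, and no walk blocks $f$, then $f$ is stable.
\end{lemma}

\begin{proof}
Take a stable flow and suppose that a walk blocks it. The first edge cannot be assigned to its tail. By induction, every edge of the walk is assigned to its head. This is impossible for the last edge.

For the converse, we first show that a vertex that wants $U$ also wants a single edge of $U$, or a pair of edges of $U$ on opposite sides. By consistency, its choice from $f_v^U$ exceeds $f$ on some $e\in U$. Remove from $U$ the other edges on the side of $e$. By substitutability the choice still exceeds $f$ on $e$. If it now exceeds $f$ nowhere else, consistency shows that the vertex wants $\{e\}$. Otherwise it exceeds $f$ on an edge $e'$ of the other side. Removing the other edges of that side shows that the vertex wants $\{e,e'\}$.

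Now assign an unsaturated edge to its head if it ends a walk satisfying all blocking conditions except possibly the last. Assign every other unsaturated edge to its tail. No vertex wants a single incoming edge assigned to it, since this would complete a blocking walk. No vertex wants an outgoing edge assigned to it, alone or with an incoming edge assigned to it, since that outgoing edge would then have been assigned to its head.
\end{proof}

\section{Proof of Theorem~\ref{thm:svl}}\label{app:svl}

An \emph{integer system} has variables in $\{0,\dots,M\}$ and one equation
\[
w=\varphi_w(u\circ u'),\qquad \circ\in\{+,\min,\max\},
\]
for each variable $w$. Here $u,u'$ are variables, possibly equal, and $\varphi_w:\{0,\dots,2M\}\to\{0,\dots,M\}$ is a nondecreasing function given by a Boolean circuit. Solutions exist by monotonicity. The system \emph{computes} a number if a designated output variable equals that number in every solution. We first build an integer system that computes $x_T$, and then remove the Boolean circuits.

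\subsection*{Step 1: Selecting a system by a variable}

Let $\Sigma_0,\dots,\Sigma_A$ be integer systems that differ only in their functions $\varphi_{w,k}$. Let $K$ be a further variable with values in $\{0,\dots,A\}$, and put $L=2M+1$. We construct a \emph{copy controlled by $K$}. Replace each equation $w=\varphi_{w,k}(u\circ u')$ by
\[
\hat w=\min\big(\max(\hat\varphi_w(\hat u\circ\hat u'),\,LK),\ LK+M\big).
\]
To define $\hat\varphi_w(y)$, divide $y$ by $2L$ if $\circ$ is $+$, and by $L$ otherwise. Let $k$ be the quotient and $z$ the remainder. Set
\[
\hat\varphi_w(y)=\begin{cases}Lk+\varphi_{w,k}(\min(z,2M))&\text{if }k\le A,\\ LA+M&\text{if }k>A.\end{cases}
\]
Since $M<L$, this function is nondecreasing, however $\varphi_{w,k}$ depends on $k$.

In any solution with $K=k$, every $\hat w$ lies in $[Lk,Lk+M]$, and the numbers $\hat w-Lk$ solve $\Sigma_k$. The copy uses three equations for each original equation, and two more for $LK$ and $LK+M$.

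\subsection*{Step 2: Following the line}

Identify the strings $x_i$ with integers below $N=2^n$, and redefine $x_i=x_T$ for $i>T$. The successor and the verifier extend to these indices in the obvious way. Put $\ell=\lceil\sqrt{\log_2T}\rceil$ and $b=2^\ell$, so that $b^\ell\ge T$. Write $[\,\cdot\,]$ for the truth value of a statement. Let $h$ range over the identity, the constants $0$ and $1$, and the tests $y\mapsto[y>z]$ and $y\mapsto[y<z]$ with $0\le z<N$.

For $j=0,\dots,\ell$ we construct systems $\Sigma^j(i,x_i,h)$ that compute $h(x_{i+b^j})$. For fixed $j$ they differ only in their functions $\varphi_w$, which can be evaluated from the parameters $(i,x_i,h)$. For $j=0$, use one equation with the constant function $h(x_{i+1})$.

Suppose that level $j$ has been constructed. Put $A=N^b-1$, and read a number $a\le A$ as a list $(a_1,\dots,a_b)$ of digits in base $N$, most significant first. Let $a^*$ have the digits $x_{i+rb^j}$ for $r=1,\dots,b$.

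Given $a$, use $V$ to find its first wrong digit $a_r$. If there is none, then $a=a^*$. Otherwise the preceding checkpoint is known: it is $a_{r-1}$, or $x_i$ if $r=1$. The order of $a$ and $a^*$ is then determined by comparing $a_r$ with the next checkpoint. So each of $[a\le a^*]$ and $[a\ge a^*]$ is computed by a system of level $j$ whose parameters are efficiently computable from $(i,x_i,a)$. For integers $a$ outside $[0,A]$, use a constant $h$.

Introduce variables $K_0,K_1\in\{0,\dots,A\}$. Take a copy controlled by $K_0$ for the test $\beta_0=[2K_0\le a^*]$, and a copy controlled by $K_1$ for the test $\beta_1=[2K_1+1\le a^*]$. Their outputs are $LK_0+\beta_0$ and $LK_1+\beta_1$. Add the equations
\[
K_1=K_0+\beta_0-1,\qquad K_0=K_1+\beta_1 .
\]
These have the required form, because the map $Lk+z\mapsto k+\min(z,1)$, for $0\le z<L$, is nondecreasing. We truncate both right-hand sides to $[0,A]$. This has no effect on solutions, since $\beta_0=1$ when $K_0=0$, and $\beta_1=0$ when $K_1=A$.

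In a solution, $\beta_0+\beta_1=1$. If $\beta_0=1$, then $K_1=K_0$ and $a^*=2K_0$. If $\beta_1=1$, then $K_0=K_1+1$ and $a^*=2K_1+1$. In both cases the variable $P=\min(K_0+K_1,A)$ equals $a^*$.

Repeat this construction with the target $A-a^*$, using $[a\le A-a^*]=[A-a\ge a^*]$. This gives a variable $Q$ equal to $A-a^*$ in every solution. Finally, let the output be the positive part of
\[
\big(NP+h(P\bmod N)\big)+NQ-NA.
\]
The first term is nondecreasing in $P$, because $0\le h<N$. The output is $h(x_{i+b^{j+1}})$, as required.

Each level multiplies the number of equations by at most a constant and adds $O(nb)$ bits to the range. Evaluating a function at level $j+1$ takes at most $b$ calls to $V$, some arithmetic, and at most one evaluation at level $j$. Thus $\Sigma^\ell(0,x_0,\mathrm{id})$ computes $x_T$, and it can be written down in time $\mathrm{poly}(\sigma)\,2^{O(\ell)}$.

\subsection*{Step 3: Removing the Boolean circuits}

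Fix an equation $w=\varphi_w(u\circ u')$. For an integer $k$, let $n_w(k)$ be the largest $z\in\{0,\dots,2M\}$ with $\varphi_w(z)\le k$, or $-1$ if there is none. This function is nondecreasing and computable by bisection.

There is a linear circuit $\psi_w$ of polynomial size such that
\begin{equation}\label{eq:psi}
n_w(\lfloor y-\tfrac18\rfloor)+\tfrac12\ \le\ \psi_w(y)\ \le\ n_w(\lfloor y+\tfrac18\rfloor)+\tfrac12\qquad(0\le y\le M).
\end{equation}
This is the sampling method of \cite{DGP}, with a median as in \cite{FGHS}. If $z$ is at distance at least $1/32$ from every integer, the binary digits of $\lfloor z+1\rfloor$ can be extracted one by one with gates $r\mapsto\clip{32(r-2^k)}$ applied to the current remainder $r$. Boolean gates are simulated by $\min$, $\max$ and $1-x$. This computes $n_w(\lfloor z\rfloor)+\frac12$. At least two of the three points $y-\frac18$, $y$, $y+\frac18$ are that far from the integers. The median of the three results therefore satisfies \eqref{eq:psi}.

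Next, $y-\eta\psi_w(y)$ has a \emph{monotone} linear circuit for some $\eta>0$ of polynomial bit length. To build it, compute $\Lambda y+g(y)$ and $\Lambda y-g(y)$ for each gate $g$ of $\psi_w$, with a constant $\Lambda\ge1$ depending on the gate. This is immediate for the input and for constants, and $\Lambda$ can always be increased by adding a multiple of $y$. Sums and nonnegative scalars act on both expressions, and negation exchanges them. For $\min$ and $\max$, first equalize the two constants, and then use identities such as
\[
\Lambda y-\min(g,g')=\max(\Lambda y-g,\Lambda y-g').
\]
At the output gate, divide by $\Lambda$.

Introduce real variables $y_w\in[0,M]$ with the equations
\[
y_w=\min\Big(M,\ \big(y_w-\eta\psi_w(y_w)+\eta\,(y_u\circ y_{u'})\big)^+\Big),
\]
where $\eta$ may depend on $w$. The right-hand sides have monotone circuits, so this gives an MFP instance as in Corollary~\ref{cor:upper}. In any solution, $y_w>0$ implies $y_u\circ y_{u'}\ge\psi_w(y_w)$, and $y_w<M$ implies $y_u\circ y_{u'}\le\psi_w(y_w)$.

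Put $Y_w=\lceil y_w-\frac15\rceil$. If $Y_w>0$, then $y_w>0$ and $\lfloor y_w-\frac18\rfloor\ge Y_w-1$, so
\[
Y_u\circ Y_{u'}\ \ge\ y_u\circ y_{u'}-\tfrac25\ >\ n_w(Y_w-1).
\]
Hence $\varphi_w(Y_u\circ Y_{u'})\ge Y_w$ for every $w$. Iterating the integer system from $Y$ reaches a solution that is at least $Y$.

Similarly, put $Z_w=\lfloor y_w+\frac15\rfloor$. If $Z_w<M$, then $y_w<M$ and $\lfloor y_w+\frac18\rfloor\le Z_w$, so $Z_u\circ Z_{u'}<n_w(Z_w)+1$. Hence $\varphi_w(Z_u\circ Z_{u'})\le Z_w$ for every $w$, and some integer solution is at most $Z$.

Both integer solutions have output $x_T$. The real output variable is therefore within $1/5$ of $x_T$, and rounding it solves the SVL instance. \qed

\section{Examples}

\begin{example}\label{ex:tie}
A seller has four unit edges. It can sell two units in total, and one unit on edges $1$ and $3$ together. It serves edges $1$ and $2$ first. It then raises edges $3$ and $4$ at equal speed, stopping each one when its offer or a quota containing it is exhausted. With $q=2-x_1-x_2$ and $r=\min(x_3,1-x_1)$, its choice is
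\[
C(x)=\Big(x_1,\ x_2,\ \min\big(r,\max(\tfrac q2,q-x_4)\big),\ \min\big(x_4,\max(\tfrac q2,q-r)\big)\Big).
\]
Lowering an offer that was not exhausted, down to the chosen amount, changes nothing, so $C$ is consistent. Since $q-r=\max(q-x_3,1-x_2)$, each $C_e$ is the minimum of $x_e$ and a nonincreasing function of the other offers. The seller is thus fully substitutable. At $p_3=p_4=0$,
\[
R_3=\min\Big(p_1,\frac{p_1+p_2}2\Big),\qquad R_4=\max\Big(p_2,\frac{p_1+p_2}2\Big).
\]
These outputs give a concave and a convex crease, and a fork where $p_1>p_2$. So this type alone falls in part 2 of Theorem~\ref{thm:main}.

Without the second quota, $r=x_3$. If instead edge $3$ is strictly preferred to edge $4$, then $C_3=r$ and $C_4=\min(x_4,q-r)$. In both variants all bends have nonnegative normals, so Theorem~\ref{thm:lp} applies.

The gains also matter. The seller's total sales are nondecreasing in its offers. In a network of such sellers and Kirchhoff vertices, every Jacobian of $F$ is therefore nonnegative with column sums at most one. So $F$ is nonexpansive in $\ell_1$, and the algorithms of \cite{CD,Lp} apply.
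\end{example}

\begin{example}
A seller has $r+2$ unit edges. It accepts everything on the first $r$ edges, and chooses
\[
C_{r+1}=\min\big(x_{r+1},1-\max_{i\le r}x_i\big),\qquad C_{r+2}=\min\big(x_{r+2},1-\min_{i\le r}x_i\big).
\]
Its only nonconstant outputs are
\[
R_{r+1}=\min\big(1,p_{r+1}+\min_{i\le r}p_i\big),\qquad R_{r+2}=\min\big(1,p_{r+2}+\max_{i\le r}p_i\big).
\]
For $r\ge2$ it is fully substitutable, has both kinds of crease, and has no fork. For $r=2$ it has a comparator, so the stable flow problem is equivalent to MFP.

For $r=3$ it has no comparator. Such a pattern would have to lie along a line $p_i=p_j$ in two of the first three inputs. Along that line the minimum moves only below the third input, and the maximum moves only above it. By Theorem~\ref{thm:nocopy}, the stable flow problem for $r=3$ is solvable in polynomial time.
\end{example}

\end{document}
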